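# Almost Global Convergence to Circular Chattering in Multivariable Second-Order Sliding Mode Control with an Actuator Lag, under an Explicit Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the chattering of the multivariable super-twisting algorithm and of its smooth variants in dimension $n\ge2$. The plant is an integrator with a constant disturbance and the same first-order actuator lag in every channel. The gains are constant and satisfy $k_1^2/k_3+k_2^2/k_4<2$, and the linear part of the controller, if present, stabilizes the loop. It is proved that almost every solution converges exponentially to a uniform circular motion, whose radius and frequency are given in closed form. Harmonic balance is therefore exact for almost every initial state. Without the gain inequality, the same conclusion is proved locally. The method also gives a sharp threshold for dead-zone gain adaptation. For undisturbed first-order unit-vector control with $N\ge2$ lags, it gives convergence to circular motions from an explicit set of initial states, which has full measure if $n>N$.

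**Index Terms.** Multivariable smooth second-order sliding mode, super-twisting algorithm, chattering, actuator dynamics, harmonic balance, almost global convergence.

## I. Introduction

Second-order sliding mode controllers were developed largely to reduce chattering. Nagesh and Edwards [1] gave a multivariable form of the super-twisting algorithm, and an adaptive version appeared in [2]. Wang [3] replaced the super-twisting exponent $m=2$ by $m>2$ and reported less chattering in simulations. The analysis in [3] assumes an ideal actuator, so it does not say what the chattering is or how it depends on $m$.

For scalar loops, actuator-induced chattering is usually predicted by the describing function method [4], [5]. This method is approximate, and it does not prove that solutions approach the predicted oscillation. Homogeneity arguments give rigorous orders of magnitude [6], [7], but neither constants nor waveforms. Poincaré maps give local stability conditions for the suboptimal algorithm [8]. Global stability of a given scalar relay oscillation can be certified by matrix inequalities [9]. A scalar relay with a single lag sustains no oscillation [10]. To the author's knowledge, no global description of actuator-induced chattering is available for the multivariable algorithms.

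This paper gives such a description for a constant disturbance, constant gains and a common first-order lag. A radial nonlinearity creates no harmonics along a circle, so the loop has exact circular solutions. That observation is elementary. The main result is that, under hypotheses (H1) and (H2) below, these solutions attract almost every initial state, for all $m\ge2$ and $n\ge2$. Without linear terms, their radius and frequency are
$$r_*=L_0^{m-1}\Big(\frac{\tau k_3}{k_1}\Big)^m,\qquad \omega_*=\frac{k_1}{\tau\sqrt{k_3}},$$
where $\tau$ is the lag and $L_0$ is the gain scale of [3].

The proof uses a Lyapunov function of the form "energy minus logarithm of area". Several of its ingredients are classical:

- the equations for areas are second compound equations [11];
- the invariant cones are of the kinds used for cyclic feedback systems [12] and for flows with quadratic cones of rank two [13];
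- the energy estimates use ideas of Popov [14] and of Zames and Falb [15];
- the area estimate in Section IV is a form of Kingman's convexity argument [16].

The competition between rotating and standing waves is well understood near a symmetric Hopf bifurcation [17]. Here no parameter is assumed small. The new point is that the energy and area estimates can both be made tight on the circle, and that their difference has one sign everywhere else.

Section II introduces the model and the lemmas. Section III proves the main result and the adaptation threshold. Section IV treats first-order control with several lags. Section V evaluates the formulas for the gains of [3], and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $r=\|x\|$. The symbol $\wedge$ denotes a fixed real skew-symmetric bilinear form on $\mathbb R^n$, to be chosen. Positive constants $c,C$ may change from line to line and may depend on the solution, but not on time.

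## II. Preliminaries

### A. The closed loop

Consider the plant of [3] with an actuator lag $\tau>0$ and a constant disturbance $d$:
$$\dot x=w+d,\qquad \tau\dot w=u-w,\qquad x,w\in\mathbb R^n,\quad n\ge2. \tag{1}$$
The controller of [3] can be written as
$$u=-\alpha(r)x+\eta,\qquad \dot\eta=-\beta(r)x, \tag{2}$$
$$\alpha=L_0(k_1\ell+k_2),\qquad \beta=L_0^2(k_3\ell^2+k_4),\qquad \ell=(L_0r)^{-1/m}. \tag{3}$$
Here $m\ge2$ and $k_1,k_3,L_0>0$. The gains $k_2,k_4$ are either both positive or both zero. Except in Proposition 2, $L_0$ is constant. Two hypotheses will be used.

**(H1)** Either $k_2=k_4=0$, or $\tau L_0k_4<k_2$.

**(H2)** $\Gamma:=k_1^2/k_3+k_2^2/k_4<2$, where the second term is omitted if $k_2=k_4=0$.

The inequality in (H1) says that the loop with only the linear terms is Hurwitz. By the Cauchy–Schwarz inequality, $\alpha^2\le\Gamma\beta$ for all $r$ and $L_0$.

A *circular motion* is a solution with
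$$x(t)=r_*(\mathbf e_1\cos\omega_*t+\mathbf e_2\sin\omega_*t), \tag{4}$$
where $\mathbf e_1,\mathbf e_2$ are orthonormal. Substitution gives the harmonic balance equations $\alpha(r_*)=\tau\omega_*^2$ and $\beta(r_*)=\omega_*^2$. Under (H1), the equation
$$\tau L_0(k_3\ell^2+k_4)=k_1\ell+k_2$$
has exactly one positive root $\ell_*$, and
$$r_*=\frac1{L_0\ell_*^m},\qquad \omega_*^2=\frac{L_0(k_1\ell_*+k_2)}{\tau}. \tag{5}$$

To normalize the loop, measure time in units of $\tau$ and $x$ in units of $r_*$. Put
$$v=\frac{\tau(w+d)}{r_*},\qquad z=\frac{\tau(\eta+d)}{r_*},\qquad \xi=x+v,\qquad W=\tau^2\omega_*^2.$$
Then
$$\dot x=\xi-x,\qquad \dot\xi=z-Wax,\qquad \dot z=-Wbx, \tag{6}$$
$$a=1+p(\lambda-1),\qquad b=1+q(\lambda^2-1),\qquad \lambda=r^{-1/m}, \tag{7}$$
where $p=1-\tau L_0k_2/W$ and $q=1-\tau^2L_0^2k_4/W$. Hypothesis (H1) gives $0<p\le q\le1$. Moreover,
$$Wa^2\le\Gamma b,\qquad \|ax\|+\|bx\|\le C(1+r). \tag{8}$$
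Let $X$ be the $3\times n$ matrix with rows $x,\xi,z$. The vector field is analytic on $\{x\ne0\}$. By (8), a solution in this set can cease to exist only by reaching $x=0$.

Along (6), the areas $J=x\wedge\xi$, $K=x\wedge z$ and $P=\xi\wedge z$ satisfy
$$\dot J=K-J,\qquad \dot K=P-K,\qquad \dot P=W(bJ-aK). \tag{9}$$
Define
$$\Lambda=2JP-K^2,\qquad \mathcal C=\{J>0,\ K>0,\ \Lambda>0\},\qquad f=2\sqrt a-1-\frac{a^2}{b}.$$

### B. Lemmas

**Lemma 1** (Hermite–Biehler and Hermite–Kakeya [18, Sec. 6.3]). *Let $Q$ be a real polynomial of degree at least two with $Q(0),Q'(0)>0$. Write $Q(i\Omega)=E(\Omega^2)+i\Omega\,O(\Omega^2)$. Then $Q$ is Hurwitz if and only if the zeros $e_j$ of $E$ and $o_j$ of $O$ are real and simple and satisfy $0<e_1<o_1<e_2<\cdots$. In that case every nonzero real combination of $E$ and $O$ has only real simple zeros, and $E/O$ is strictly monotone on each interval free of zeros of $O$.*

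**Lemma 2** (growth of area). *Let $a(t),b(t)$ be any positive continuous functions with $Wa^2\le\Gamma b$, where $\Gamma<2$.*

*(i) The cone $\mathcal C$ is forward invariant for (9). A solution with $\Lambda>0$ at some time eventually enters $\mathcal C$ or $-\mathcal C$.*

*(ii) On $\mathcal C$, put*
$$G=W\log J+\tfrac12\log\Lambda-\frac JK,\qquad \sigma=\frac KJ,\qquad \varrho=\frac{\Lambda}{K^2},\qquad Z=\Big(1-\frac{2Wa}\sigma+\frac{2Wb}{\sigma^2}\Big)^{1/2}.$$
*Then $Z^2\ge1-\Gamma/2$, and*
$$\dot G\ge Wf+W\big(\sqrt\sigma-\sqrt{a/\sigma}\big)^2+\frac{(\varrho-Z)^2}{2\varrho}. \tag{10}$$

*Proof:* From (9),
$$\dot\Lambda+\Lambda=(K-WaJ)^2+W(2b-Wa^2)J^2\ge0. \tag{11}$$
Thus $\Lambda>0$ persists, and then $J$ and $P$ keep a common sign. Take this sign to be positive. As long as $K\le0$, $P$ increases and $\dot K\ge P$, so $K$ becomes positive. It stays positive because $\dot K>-K$. This proves (i).

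For (ii), set $\vartheta=Wa^2/b\le\Gamma$ and $s=b/(a\sigma)$. Then
$$Z^2=1+2\vartheta s(s-1)=\big(1+\vartheta(s-1)\big)^2+\vartheta(2-\vartheta)(s-1)^2.$$
The first expression gives $Z^2\ge1-\Gamma/2$. The second gives
$$Z-1\ge\vartheta(s-1)=\frac{Wa}\sigma-\frac{Wa^2}b. \tag{12}$$
The right side of (11) equals $K^2Z^2$, and $\frac d{dt}(J/K)=(1-\varrho)/2$. Hence
$$\dot G=W(\sigma-1)-1+\frac\varrho2+\frac{Z^2}{2\varrho}=W(\sigma-1)+Z-1+\frac{(\varrho-Z)^2}{2\varrho}.$$
Substituting (12) yields (10). ∎

**Lemma 3** (growth of energy). *Under (H1), there are a function $F(X)\ge0$ with $\|X\|\le C(1+F)$ and a continuous function $h$ on $(0,\infty)$ such that, along (6),*
$$\dot F\le Wf-Wh(r). \tag{13}$$
*Moreover, $h(1)=0$, $h(r)>0$ for $r\ne1$, $h\ge2\sqrt a-4$, and $h(r)\to\infty$ as $r\to\infty$.*

*Proof:* Put $\theta=p/q\in(0,1]$, so that $b-a=q(\lambda-1)(\lambda+1-\theta)$. Define
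$$\mu=|b-a|\,r,\qquad \nu=|b-1|\,r,\qquad R=\frac{\lambda+1}{\lambda+1-\theta},\qquad R_*=\frac2{2-\theta}.$$
Then
$$\nu=R\mu,\qquad R-R_*=\frac{\theta(1-\lambda)}{(2-\theta)(\lambda+1-\theta)}. \tag{14}$$

On $r\ge1$, both $\mu$ and $\nu$ increase strictly from $0$ to $\infty$. Therefore the conditions
$$\Theta(0)=0,\qquad \Theta'(\mu(r))=\nu(r)\quad(r\ge1)$$
define a convex $C^1$ function on $[0,\infty)$. Its Legendre conjugate satisfies $(\Theta^*)'(\nu(r))=\mu(r)$ for $r\ge1$.

Let $y=(z-v)/W$. By (6),
$$\dot v=W(y-ax),\qquad \dot y=-y+(a-b)x.$$
With $A(r)=\int_0^ra(s)s\,ds$ and $B(r)=\int_0^rb(s)s\,ds$, set
$$F=\frac{\|v\|^2}2+\frac{\|z\|^2}{2W}+B(r)+W\big[A(r)-x^Ty+\Theta(\|y\|)\big]. \tag{15}$$

*Coercivity.* For $r\ge1$ one has $a\le1$ and $\nu\le r$, so
$$\mu=(a-b)r\le a(r)\,\nu\le a(\nu)\,\nu.$$
Hence $\Theta^*\le A$, and the bracket in (15) is nonnegative by Young's inequality. The function $\phi=br$ is nondecreasing because $m\ge2$, and $\phi(1)=1$. Thus $B(r)\ge\max(0,r-1)$. This gives $F\ge0$ and $\|X\|\le C(1+F)$.

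*Derivative.* Convexity of $y\mapsto\Theta(\|y\|)$ gives $\frac d{dt}\Theta(\|y\|)\le\Theta(\mu)-\Theta(\|y\|)$. Consequently,
$$\frac{\dot F}W=(b-a)r^2+(1-b)x^Ty+\frac d{dt}\Theta(\|y\|)\le g:=(b-a)r^2+\Theta(\mu)+\Theta^*(\nu).$$
Define $h=f-g$, so that (13) holds and $h(1)=0$. Put
$$\chi=1-a/b,\qquad \Delta=\Theta(\mu)+\Theta^*(\nu)-\mu\nu.$$
Since $\mu\nu=(b-a)(b-1)r^2$, one has $g=\phi^2\chi+\Delta$. Also $f=a\chi-(\sqrt a-1)^2$. Therefore
$$h=(a-\phi^2)\chi-(\sqrt a-1)^2-\Delta. \tag{16}$$

*Case $r>1$.* Here $\Delta=0$ by the definition of $\Theta$. Furthermore, $a-b\ge\lambda(1-a)$ and $\phi^2-a\ge\phi^2(1-a)$. Thus
$$h\ge\phi r\lambda(1-a)^2-(1-\sqrt a)^2\ge(r^{1-1/m}-1)(1-a)^2.$$
This is positive and tends to infinity with $r$.

*Case $r<1$.* Put $\delta=1-1/\lambda\in(0,1)$. Now $\phi\le1$ and $1<a\le\lambda$. Also $a^2\le1-p+p\lambda^2\le b$, so $a-1\le a\chi$. It follows that
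$$(a-\phi^2)\chi-(\sqrt a-1)^2\ge\chi(a-1)\frac{2\sqrt a+1}{(\sqrt a+1)^2}\ge\frac34\chi\,\frac{a-1}a\ge\frac34\chi p\delta. \tag{17}$$

To bound $\Delta$, return briefly to the range $r\ge1$ that defines $\Theta$. There $\mu\ge q(1-\lambda)/\lambda$, so (14) gives $0\le R-R_*\le\theta\mu/q$. Hence, for all $s\ge0$,
$$R_*s\le\Theta'(s)\le R_*s+\frac{\theta s^2}q,\qquad \Theta^*(s)\le\frac{s^2}{2R_*}.$$
For $r<1$ this yields
$$\Delta\le\frac{\theta\mu^3}{3q}+\frac{\mu^2(R-R_*)^2}{2R_*}.$$
In this range $r\le\lambda^{-2}$, and so
$$\mu=\phi\chi\le\chi,\qquad \mu\le q\delta\min(2-\delta,\,2-\theta),\qquad |R-R_*|\le\frac{\theta\delta}{2-\theta}.$$
Therefore
$$\Delta\le\chi p\delta\Big[\frac{\delta(2-\delta)^2}3+\frac{\theta\delta^2}4\Big]\le\Big(\frac{32}{81}+\frac14\Big)\chi p\delta<\frac23\chi p\delta.$$
Together with (16) and (17), this gives $h\ge\chi p\delta/12>0$.

Finally, for $r<1$ one has $g\le2$ and $f\ge2\sqrt a-2$, so $h\ge2\sqrt a-4$. For $r\ge1$ this bound is trivial. ∎

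## III. Circular Chattering of the Multivariable Smooth Second-Order Algorithm

Say that a solution of (1)–(3) *becomes circular* if it exists for all $t\ge0$, satisfies $\inf_t\|x(t)\|>0$, and its state differs from that of one circular motion (4), (5) by $O(e^{-ct})$.

**Proposition 1.** *Let $n\ge2$ and $m\ge2$, let $d$ and $L_0$ be constant, and assume (H1).*

*(i) Under (H2), the solution becomes circular whenever one of the following holds:*

- *(a) the vectors $x(0)$, $w(0)+d$ and $\eta(0)+d$ are linearly independent;*
- *(b) $w(0)=\eta(0)=0$, and $x(0)$ and $d$ are linearly independent.*

*(ii) Under (H2), the solution becomes circular for Lebesgue-almost every initial state in $\mathbb R^{3n}$.*

*(iii) Without (H2), every solution that starts sufficiently close to a circular motion becomes circular.*

*Proof:* Work with the normalized system (6), and put $\omega=\sqrt W$.

**Step 1: local stability.** Write (6) as $\dot X=M(r)X$. The Gram matrix $\Sigma=XX^T$ obeys the closed equation
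$$\dot\Sigma=M\Sigma+\Sigma M^T,\qquad r=\sqrt{\Sigma_{11}}. \tag{18}$$
All circular motions have the same constant Gram matrix $\Sigma_*$.

The eigenvalues of $M(1)$ are $-1$ and $\pm i\omega$. Thus (18) with $r$ frozen at $1$ has characteristic polynomial
$$s(s+2)(s^2+4W)\big((s+1)^2+W\big).$$
The linearization at $\Sigma_*$ is a rank-one perturbation of this frozen system. It multiplies the polynomial by $1-T(s)$, where $T$ is the transfer function from a perturbation $\rho$ of the argument of $a$ and $b$ to the first-order change in $\|x\|$.

To compute $T$, put $\gamma_1=p/m$, $\gamma_2=2q/m\le1$ and $\gamma=\gamma_2-\gamma_1>0$. In
$$\dddot x+\ddot x+W\tfrac d{dt}(ax)+Wbx=0,$$
substitute $a=1-\gamma_1\rho$, $b=1-\gamma_2\rho$ and $x=e^{i\omega t}(1+\zeta)$. To first order,
$$\zeta=\frac W{s(s+2i\omega)}\Big(\gamma_1+\frac\gamma{s+1+i\omega}\Big)\rho.$$
The change in $\|x\|$ is $\operatorname{Re}\zeta$. The characteristic polynomial of the linearization is therefore $(s+2)\Pi(s)$, where
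$$\Pi(s)=s\big(s^2+(4-\gamma_1)W\big)\big((s+1)^2+W\big)-\gamma W(s^2+s-2W).$$

With $s^2=-W\upsilon$, one has $\Pi=W^2\Pi_e(\upsilon)+sW\Pi_o(\upsilon)$, where
$$\Pi_e=2\upsilon(\upsilon-4+\gamma_1)+\gamma(\upsilon+2),$$
$$\Pi_o=W(\upsilon-1)(\upsilon-4+\gamma_1)+4-\gamma_2-\upsilon.$$
At $\upsilon=0,\ 1,\ 4-\gamma_2,\ 4-\gamma_1$, the signs of $\Pi_e$ are $+,-,-,+$. The quadratic $\Pi_o$ is positive on $[0,1]$, negative on $[4-\gamma_2,4-\gamma_1]$, and positive at infinity. The zeros therefore interlace, and $\Pi$ is Hurwitz by Lemma 1.

Hence $r-1=O(e^{-ct})$ once $\Sigma$ is close to $\Sigma_*$, and then $\dot X=M(1)X+O(e^{-ct})$. By variation of constants, $X$ is exponentially close to a sinusoidal solution of the frozen system. That solution has $\|x\|\equiv1$, so it is a circular motion. This proves (iii).

**Step 2: a convergence criterion.** Suppose that a solution in $\{x\neq0\}$ is global and bounded, and that $\int_0^\infty h(r)\,dt<\infty$. The function $r(t)$ is Lipschitz, and $h$ is bounded away from zero outside each neighborhood of $1$. Hence $r\to1$.

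Every limit point of the solution then lies on a bounded entire solution of $\dot X=M(1)X$ with $\|x\|\equiv1$, that is, on a circular motion. Thus $\Sigma\to\Sigma_*$, and the solution becomes circular by Step 1.

**Step 3: proof of (i).** Suppose that $(J,K,P)\in\mathcal C$ initially, for some choice of $\wedge$. By Lemmas 2 and 3, the function $V=F-G$ satisfies
$$\dot V\le-Wh(r)\le0. \tag{19}$$
Since $G\le C+(2W+2)\log(1+\|X\|)$ and $\|X\|\le C(1+F)$, the solution is bounded and $V$ is bounded below.

Furthermore, $G\ge-V(0)$. This bounds $J$, and hence $r$, away from zero. The solution is therefore global, and (19) gives $\int_0^\infty h\,dt<\infty$. Step 2 applies.

In case (a), $x,\xi,z$ are independent, so $\wedge$ can be chosen with $J=K=P=1$ initially. In case (b), $v=z$ initially, so $J=K=P=x\wedge v$, and this value can be made equal to $1$. Since $(1,1,1)\in\mathcal C$, statement (i) follows. Case (a) also gives (ii) for $n\ge3$.

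**Step 4: proof of (ii) for $n=2$.** Let $\wedge$ be the determinant. The divergence of (6) is $-2$, so its flow multiplies volume in $\mathbb R^6$ by $e^{-2t}$.

*Almost no solution reaches $x=0$.* Fix an integer $j\ge1$. Let $S$ be the set of initial states of norm at most $j$ whose solutions first reach $x=0$ at a time in $[1/j,j]$. Until then, these solutions have uniformly bounded states and speeds. For small $\epsilon$, each of them spends a time at least $c\epsilon$ in the set $\{r\le\epsilon,\ \|X\|\le C\}$, which has volume $O(\epsilon^2)$. Here the constants depend only on $j$ and the system. Fubini's theorem gives $c\epsilon\operatorname{vol}S=O(\epsilon^2)$, so $S$ is null.

If $\Lambda>0$ at some time, Lemma 2(i) and Step 3 apply, with $-\wedge$ in place of $\wedge$ if necessary. It remains to prove that the set $\mathcal N$ of initial states of global solutions with $\Lambda(t)\le0$ for all $t\ge0$ is null. Fix such a solution.

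*An auxiliary area.* Let $(\tilde J,\tilde K,\tilde P)$ solve (9) from $(1,1,1)$, with the coefficients $a(t),b(t)$ of the fixed solution. Below, $\tilde\Lambda,G,\sigma,\varrho,Z$ refer to this auxiliary solution. By Lemmas 2 and 3, $\Psi=G-F$ satisfies
$$\dot\Psi\ge Wh(r)+W\big(\sqrt\sigma-\sqrt{a/\sigma}\big)^2+\frac{(\varrho-Z)^2}{2\varrho}. \tag{20}$$

*Claim: $\Psi\to\infty$.* Otherwise $\int_0^\infty h\,dt<\infty$, so the set of times with $r>2$ has finite measure. Suppose that $\|X(t_j)\|\to\infty$. By (8), a subsequence of $X(t_j+\cdot)/\|X(t_j)\|$ converges uniformly on $[0,1]$, and the limit has $x\equiv0$. By (6) and (8), it also has $\xi=\dot x+x=0$ and $z=\dot\xi=0$. This contradicts its unit initial norm.

So $X$ is bounded, and it becomes circular by Step 2. But $\Lambda=W>0$ on a circular motion. This contradiction proves the claim.

*A rapidly decaying component.* The symmetric $2\times2$ matrix $U=\xi\xi^T-xz^T-zx^T$ satisfies $\det U=\Lambda\le0$ and
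$$\dot U+U=(\xi-Wax)(\xi-Wax)^T+W(2b-Wa^2)xx^T\succeq0.$$
The sets of unit vectors $\mathbf e$ with $\mathbf e^TU(t)\mathbf e\le0$ are thus nonempty, compact and decreasing in $t$. Choose $\mathbf e$ in their intersection, and write $X\mathbf e=(x_e,\xi_e,z_e)^T$. Then $\xi_e^2\le2x_ez_e$ for all $t$.

By (6) and (9), the quantity $D=x_e\tilde P-\xi_e\tilde K+z_e\tilde J$ obeys $\dot D=-D$. The arithmetic–geometric mean inequality gives
$$|D|\ge|x_e|\tilde P+|z_e|\tilde J-\tilde K\sqrt{2x_ez_e}\ge\max\Big(\frac{|x_e|\tilde\Lambda}{2\tilde J},\frac{|z_e|\tilde\Lambda}{2\tilde P}\Big).$$
Consequently,
$$e^t\|X\mathbf e\|\le C\,\frac{\tilde J+\tilde P}{\tilde\Lambda}=\frac C{\tilde J}\Big(\frac1{\varrho\sigma^2}+\frac{1+\varrho}{2\varrho}\Big). \tag{21}$$

Since $\dot\Psi/\Psi^2$ is integrable at infinity, one has $1\le\Psi\le G$ and $\dot\Psi\le G^2$ outside a set $\mathcal E$ of times of finite measure. Outside $\mathcal E$, the following quantities are successively bounded by polynomials in $G$:

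- $\|X\|$ and $1/a$, because $F\le G$ and $a\ge pr^{-1/m}$;
- $a$ and $b$, by (20), $h\ge2\sqrt a-4$ and $b\le1+a^2/p^2$;
- $\sigma$, $1/\sigma$ and $Z$, by the second term of (20);
- $\varrho$ and $1/\varrho$, by the third term of (20) and $Z^2\ge1-\Gamma/2$.

On the other hand, $e^G\le\tilde J^{1+W}\sigma\sqrt\varrho$. So $1/\tilde J$ is at most a polynomial in $G$ times $e^{-G/(1+W)}$. Since $G\to\infty$, (21) implies
$$e^t\|X\mathbf e\|(1+\|X\|)^3\to0\qquad(t\to\infty,\ t\notin\mathcal E). \tag{22}$$

*Comparison of volumes.* For $\epsilon\le1$, let
$$B_\epsilon=\Big\{X:\ \min_{\|\mathbf e\|=1}\|X\mathbf e\|\le\epsilon(1+\|X\|)^{-3}\Big\}.$$
If $X\in B_\epsilon$, one column of $X$ lies within $\sqrt2\,\epsilon(1+\|Y\|)^{-3}$ of the segment $[-Y,Y]$, where $Y$ is the other column. Thus, with absolute constants,
$$\operatorname{vol}B_\epsilon\le C\epsilon^2\int_{\mathbb R^3}(1+\|Y\|)^{-5}dY=C_0\epsilon^2.$$
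For each $t$, the initial states with $X(t)\in B_{\epsilon e^{-t}}$ therefore have volume at most $e^{2t}C_0\epsilon^2e^{-2t}=C_0\epsilon^2$.

By (22), for every initial state in $\mathcal N$, the measure of the set of $t\in[j,j+1]$ with $X(t)\in B_{\epsilon e^{-t}}$ tends to $1$ as $j\to\infty$. Fatou's lemma and Fubini's theorem give $\operatorname{vol}\mathcal N\le C_0\epsilon^2$. Letting $\epsilon\to0$ completes the proof. ∎

**Remark 1.** An exceptional set is unavoidable, because solutions of the scalar loop can be embedded in any line through the origin. Under (H1) and (H2), statement (ii) shows that every scalar chattering cycle is unstable in the multivariable loop. Almost every solution stays away from $x=0$, so its control signal is real analytic in time, even for $m=2$.

**Remark 2.** The root $\ell_*$ does not depend on $m$. At fixed $k_i$ and $L_0$, increasing $m$ by one leaves the frequency unchanged and divides the radius by $\ell_*$. Under (H1) and (H2), the smooth algorithm therefore chatters with a smaller radius than super-twisting if and only if $\ell_*>1$, that is,
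$$\tau L_0(k_3+k_4)<k_1+k_2.$$

Now let the gain adapt as in [3], with $\dot L_0=\kappa>0$ if $\|x\|\ge\varepsilon$ and $\dot L_0=0$ otherwise. Any value in $[0,\kappa]$ may be allowed on $\|x\|=\varepsilon$. Write $r_*(L)$ for the radius (5) at $L_0=L$.

**Proposition 2.** *Let $n\ge2$, $m\ge2$ and $d$ be constant. Assume (H2), and let the initial state satisfy (a) or (b). If $L_0(t)$ has a finite limit $L_\infty$ that satisfies (H1), then $r_*(L_\infty)\le\varepsilon$. In particular, if $k_2=k_4=0$ and*
$$L_0(t_0)^{m-1}\Big(\frac{\tau k_3}{k_1}\Big)^m>\varepsilon$$
*at some time $t_0$, then $L_0(t)\to\infty$.*

*Proof:* Normalize with $L_\infty$. Equations (6), (8) and (9) still hold, and the ratios of $a(t),b(t)$ to the functions (7) tend to $1$. By Lemma 2 the areas stay in $\mathcal C$. Since $\dot J\ge-J$, the vector $x$ never vanishes.

Suppose that $\varepsilon<r_*(L_\infty)$, so that the normalized dead zone has radius $\varepsilon'<1$. The set $\mathcal E=\{t:r>\varepsilon'\}$ has finite measure, because $L_0$ is bounded.

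For $r\le\varepsilon'$, the functions (7) satisfy $a\ge1+c$ and $a^2\le b$. Hence $f$ is bounded below by a positive constant at all large times outside $\mathcal E$. At all times, $f\ge-1-2/W$. By (10), $G$ grows at least linearly, so $\|X\|$ grows at least exponentially.

However, $\|ax\|+\|bx\|\le C(1+\mathbf 1_{\mathcal E}\|X\|)$, and (6) with $a=b=0$ has eigenvalues $0,0,-1$. Gronwall's inequality gives $\|X\|=O(e^{\epsilon t})$ for every $\epsilon>0$, a contradiction. The last assertion follows because $L_0$ is nondecreasing. ∎

**Remark 3.** The threshold is sharp. If (H1) holds and $r_*(L_0)<\varepsilon$, Step 1 shows that solutions starting near a circular motion remain in the dead zone, so the gain never changes.

## IV. First-Order Control with an Arbitrary Number of Lags

The comparison of energy and area also works for actuators of higher order. Let $N\ge2$, $m\ge1$ and $k,\tau_1,\dots,\tau_N>0$. Consider the undisturbed loop
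$$\dot x=w_1,\qquad \tau_j\dot w_j=w_{j+1}-w_j\quad(1\le j\le N),\qquad w_{N+1}=u=-\frac{kx}{\|x\|^{1/m}}. \tag{23}$$
The case $m=1$ is unit-vector control. Put $w_0=x$ and $Q(s)=\prod_j(1+\tau_js)$. The circular motions (4) considered here are those with
$$\sum_{j=1}^N\arctan(\tau_j\omega_*)=\frac\pi2,\qquad b_*=\omega_*|Q(i\omega_*)|,\qquad r_*=(k/b_*)^m. \tag{24}$$

**Proposition 3.** *Suppose that $x(0)\ne0$ and that, for some choice of $\wedge$, the numbers $w_i(0)\wedge w_j(0)$, $0\le i<j\le N$, are nonnegative and not all zero. Then $x(t)\neq0$ for all $t\ge0$, and the state of (23) converges to the set of circular motions (24).*

*The hypothesis holds if $w_0(0),\dots,w_N(0)$ are linearly independent, hence almost everywhere if $n>N$. For every $n\ge2$, it also holds if $w_1(0)=\dots=w_N(0)$ and this vector is linearly independent of $x(0)$.*

*Proof:* Write $u=-b_*bx$, where now $b=(r/r_*)^{-1/m}$.

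**Step 1: boundedness.** Let $\xi=x+\sum_j\tau_jw_j$, so that $\dot\xi=u$. With $\bar r=\max_{[0,t]}r$, the lag equations give $\|w_j\|\le C(1+\bar r^{1-1/m})$ on $[0,t]$ for $j\ge1$. The norm $\|\xi\|$ decreases whenever $\|\xi\|>\|\xi-x\|$, since then $\xi^Tx>0$. Thus $\bar r\le C(1+\bar r^{1-1/m})$, and the state is bounded.

**Step 2: area.** Put $J_{ij}=w_i\wedge w_j$. Then $\dot J_{ij}$ is a constant multiple of $J_{ij}$ plus positive multiples of $J_{i+1,j}$ and $J_{i,j+1}$, where $J_{jj}=0$ and $J_{i,N+1}=b_*bJ_{0i}$.

The areas with $0\le i<j\le N$ therefore solve a linear system whose matrix $\mathsf M(b)$ has nonnegative off-diagonal entries. This matrix is irreducible: following these dependencies, every pair leads to $(0,1)$, and $(0,1)$ leads to every pair. So all areas are positive for $t>0$. Since $\dot J_{01}\ge-J_{01}/\tau_1$, the vector $x$ never vanishes.

On a circular motion, the phases of $w_0,\dots,w_{N+1}$ increase strictly from $0$ to $\pi$. Its areas thus give a positive null vector $J^*$ of $\mathsf M(1)$. By the Perron–Frobenius theorem, there is also a positive left null vector $l$.

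Index the pairs by $I$. Put $\pi_{II'}=l_I\mathsf M_{II'}(1)J^*_{I'}$ and $\hat J_I=J_I/J_I^*$. The matrix $(\pi_{II'})$ has zero row and column sums. Summing over its nonzero entries and using $s\ge1+\log s$,
$$\frac d{dt}\sum_Il_IJ_I^*\log J_I=\sum_I\pi_{II}+\sum_{I\ne I'}\pi_{II'}\frac{\mathsf M_{II'}(b)}{\mathsf M_{II'}(1)}\frac{\hat J_{I'}}{\hat J_I}\ge c_0\log b.$$
Here $c_0>0$ is the sum of the $\pi_{II'}$ over the entries of $\mathsf M$ that contain $b$. Since the areas are bounded,
$$\int_0^t\log b\;ds\le C\qquad\text{for all }t\ge0. \tag{25}$$

**Step 3: a tight Popov inequality.** Inequalities of this type are classical. A proof is included because the exact constant $b_*$ is needed.

Take $E,O$ from Lemma 1, so that $e_1=\omega_*^2$, and set $o_1=\infty$ if $N=2$. Put
$$D(\upsilon)=\prod_j(1+\tau_j^2\upsilon),\qquad H=b_*O-c_1E.$$
By (24), $H(e_1)=D(e_1)$. At $e_1$, both $E$ and $O/D$ have negative derivatives. Hence $c_1>0$ can be chosen so that $(H/D)'(e_1)=0$. The claim is that
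$$H(\upsilon)\le D(\upsilon)\qquad(\upsilon\ge0). \tag{26}$$

By Lemma 1, $H$ has only real simple zeros, and at most one of them, $\upsilon_0$, lies below $o_1$. Also $H>0$ on $[e_1,o_1)$. Denote the other zeros by $\upsilon_1<\upsilon_2<\cdots$, with $\upsilon_1=\infty$ if there are none. Then
$$\Big(\log\frac HD\Big)'=\frac1{\upsilon-\upsilon_0}-\sum_{i\ge1}\frac1{\upsilon_i-\upsilon}-\sum_{j=1}^N\frac1{\upsilon+\tau_j^{-2}},$$
where the first term is absent if $\upsilon_0$ does not exist. This expression vanishes at $e_1$. Hence $\upsilon_0$ exists and exceeds every $-\tau_j^{-2}$.

After multiplication by $\upsilon-\upsilon_0$, the expression is therefore strictly decreasing on $(\upsilon_0,\upsilon_1)$. So the maximum of $H/D$ on this interval is its value $1$ at $e_1$. Since $H\le0$ to the left of $\upsilon_0$, (26) holds on $[0,o_1)$. This settles $N=2$.

For $N\ge3$, write $\upsilon=\Omega^2$ and $\varphi=\sum_j\arctan(\tau_j\Omega)$. Then
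$$\frac HD=\frac{b_*\Omega^{-1}\sin\varphi-c_1\cos\varphi}{|Q(i\Omega)|}\le\frac{(b_*^2\Omega^{-2}+c_1^2)^{1/2}}{|Q(i\Omega)|}.$$
Equality holds when $\varphi+\arctan(b_*/(c_1\Omega))=\pi$, which by continuity occurs for some $\upsilon\in(e_1,o_1)$. At that point the right side is at most $1$, and it decreases in $\Omega$. This proves (26).

**Step 4: energy.** Since $u=Q(\frac d{dt})\dot x$, the expression
$$\|u\|^2+b_*x^Tu+c_1\dot x^Tu$$
is a quadratic differential form in $x$ with symbol $\Omega^2(D-H)(\Omega^2)\ge0$. Factor this symbol as $|S(i\Omega)|^2$, with $S$ a real polynomial. By integration by parts, the expression equals $\|S(\frac d{dt})x\|^2$ plus the derivative of a quadratic form in $x,\dots,x^{(N)}$.

These derivatives of $x$ are linear in the state, hence bounded. The term $\dot x^Tu$ is also the derivative of a bounded function. With $\phi=br/r_*=(r/r_*)^{1-1/m}$, it follows that
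$$\int_0^t\phi^2\Big(1-\frac1b\Big)ds\ge-C. \tag{27}$$

Since $(1-\phi^2)(1-1/b)\ge0$, subtracting (27) from (25) gives
$$\int_0^\infty\Big(\log b-1+\frac1b\Big)dt<\infty.$$
The integrand is nonnegative and is bounded away from zero outside each neighborhood of $r=r_*$. As $r$ is Lipschitz, $r\to r_*$.

The only imaginary zeros of $sQ(s)+b_*$ are $\pm i\omega_*$, because $\Omega|Q(i\Omega)|$ is strictly increasing. As in Step 2 of Proposition 1, every limit point lies on a circular motion.

In the two listed cases, $\wedge$ can be chosen so that initially $J_{0j}=1$ for all $j\ge1$ and the other areas vanish. ∎

## V. Numerical Illustration

Experiment I of [3] uses $(k_1,k_2,k_3,k_4)=(2,\,2.5,\,4,\,30)$, $x(0)=[1\ \ 3\ \ 2]^T$ and $d=[0.1\ \ 0.2\ \ 0.2]^T$. Here $\Gamma=29/24<2$, and (H1) reads $\tau L_0<1/12$. If a first-order actuator, initially at rest, is added and $L_0$ is frozen in this range, case (b) of Proposition 1 applies.

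The following values, for $\tau=0.01$, are evaluations of (5) and not simulation results.

| $L_0$ | $\ell_*$ | $\omega_*$ | $r_*$ for $m=2$ | $r_*$ for $m=3$ |
|---|---|---|---|---|
| 1 | 51.08 | 102.3 | $3.83\times10^{-4}$ | $7.50\times10^{-6}$ |
| 5 | 10.48 | 108.3 | $1.82\times10^{-3}$ | $1.74\times10^{-4}$ |

Since $1/12<4.5/34$, Remark 2 shows that the smooth algorithm has the smaller radius throughout the range (H1). Its advantage decreases as $L_0$ grows.

## VI. Conclusion

For a common first-order lag, a constant disturbance and constant gains satisfying (H1) and (H2), almost every solution of the multivariable second-order loop converges to an explicit circular motion. This determines the waveform, amplitude and frequency of the chattering, as well as the exact effect of the exponent $m$. The same method gives a sharp threshold for gain adaptation and a convergence theorem for undisturbed first-order control with two or more lags.

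Hypothesis (H2) is not claimed to be necessary. For $\Gamma\ge2$ only local convergence is proved. This includes the common scalar tuning $k_1=1.5$, $k_3=1.1$, for which $\Gamma\approx2.05$. Unequal lags across channels, time-varying disturbances and the second-order algorithm with several lags are not covered.
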